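# Stochastic Gradient Descent with Step Size Warm-up Recovers Low-rank Matrices from Almost Every Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic gradient descent (SGD) for matrix sensing with wide factors, where zero training loss does not imply recovery. We prove that the variance of the stochastic gradient alone selects the low-rank solution. The algorithm is single-sample SGD on the squared loss, with norm-proportional sampling and a slowly increasing step size. It uses no rank constraint, regularizer, injected noise or small initialization.

For generic data we find an exact critical step size $\eta^*$. Above it, SGD cannot converge to a zero of the loss. Below it, SGD converges from almost every initialization, with probability tending to one as the warm-up is slowed. Its limit solves a weighted nuclear norm minimization problem up to the factor $\eta^*/\eta$, where $\eta$ is the final step size. For orthogonal sensing matrices, the sampling is uniform and the weights disappear. With $O(r(d_1+d_2))$ Gaussian or random orthogonal measurements of a rank-$r$ matrix of any condition number, the step size $\eta^*/(1+\epsilon)$ gives relative error at most $5\epsilon$. Gradient descent with the same step sizes fails on an open set of initializations. These results follow from a limit theorem for SGD at the edge of stability that applies to general analytic models.

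## 1 Introduction

In matrix sensing, an unknown matrix $X^*\in\mathbb R^{d_1\times d_2}$ of rank $r$ is observed through $y=\mathcal A(X^*)$, where $\mathcal A(X)=(\langle A_i,X\rangle)_{i\le N}$. The convex program

$$\min_X\|X\|_*\quad\text{subject to}\quad\mathcal A(X)=y\tag{1.1}$$

recovers $X^*$ from $N=O(r(d_1+d_2))$ random measurements (Recht et al., 2010; Candès and Plan, 2011). Nonconvex methods instead write $X=UV^\top$ with $Z=[U;V]\in\mathbb R^{(d_1+d_2)\times k}$ and minimize

$$\mathcal L(Z)=\frac1{2N}\sum_{i=1}^N\rho_i(Z)^2,\qquad\rho_i(Z)=\langle A_i,UV^\top\rangle-y_i.\tag{1.2}$$

Zhang, Wang and Gu (2017) studied what is gained by sampling the terms of (1.2). They take $k=r$, initialize near the solution, and suppress the variance of the stochastic gradient so that it imitates the full gradient at lower cost.

We show that this variance can replace both the rank constraint and the initialization. Take $k\ge d_1+d_2$, so that every solution of $\mathcal A(X)=y$ gives a global minimizer of (1.2). Define

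$$\phi^*=\min_{\mathcal A(X)=y}\|D_1XD_2\|_*,\qquad D_1=\Big(\frac1N\sum_iA_iA_i^\top\Big)^{1/2},\quad D_2=\Big(\frac1N\sum_iA_i^\top A_i\Big)^{1/2},\tag{1.3}$$

and $\eta^*=1/\phi^*$. We prove that if the step size of SGD is raised slowly to $\eta<\eta^*$, then from almost every initial point the iterates converge with high probability, and the limit $\widehat X$ satisfies

$$\mathcal A(\widehat X)=y,\qquad\|D_1\widehat XD_2\|_*\le1/\eta.$$

For $\eta>\eta^*$ they do not converge to any zero of $\mathcal L$. Thus training near the largest step size at which SGD can fit the data solves (1.3), which is (1.1) when the $A_i$ are orthogonal.

Linear stability explains why a limit, if there is one, obeys this bound. The difficulty is convergence. During warm-up the current minimizer repeatedly becomes unstable. We must show that SGD then moves to a flatter minimizer instead of diverging, and that this continues down to the global optimum of (1.3). Our guarantees are asymptotic in the slowness of the warm-up, and we give no bound on the number of iterations.

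Section 2 discusses related work and Section 3 describes the algorithm. Section 4 states the results, Section 5 proves them, and Section 6 concludes. Technical lemmas are proved in Appendix A, and cited results are collected in Appendix B.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, and $\mathcal A^*(\lambda)=\sum_i\lambda_iA_i$. "Almost every" refers to Lebesgue measure. Positive constants $c,C$ may change from line to line.

## 2 Related Work

Gunasekar et al. (2017) conjectured that gradient flow from a vanishingly small initialization minimizes the nuclear norm, and proved this for commuting measurements. The conjecture is false in general (Li, Luo and Lyu, 2021). Small initialization does give recovery under restricted isometry (Li, Ma and Zhang, 2018; Stöger and Soltanolkotabi, 2021).

A second line of work adds fresh noise to the labels at every step (Blanc et al., 2020; Damian, Ma and Lee, 2021). For small step sizes, label noise SGD follows the gradient flow of the Hessian trace on the manifold of minimizers (Li, Wang and Arora, 2022). A recent preprint (arXiv:2612.13581) shows that label noise SGD achieves recovery in matrix sensing from any initialization of full row rank, while gradient descent from a large initialization fails. It is the closest result to ours. In these works the injected noise persists at zero loss. The sampling noise of SGD vanishes there, so their mechanism does not apply. We obtain the same flow from instability.

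Stability arguments restrict the minimizers to which SGD can converge (Wu, Ma and E, 2018), without proving convergence. Ding et al. (2024) showed that minimizing the Hessian trace over the zeros of (1.2) is equivalent to (1.3), and that (1.3) recovers $X^*$ from Gaussian measurements. For diagonal linear networks, Even et al. (2023) characterize the limit of SGD when it exists and prove convergence for sufficiently small step sizes.

For deterministic methods, reduction of sharpness through instability was studied by Lewkowycz et al. (2020), Arora, Li and Panigrahi (2022), and Damian, Nichani and Lee (2023). Our Lemma 5.3 is a stochastic counterpart of their mechanism, in which all $N$ normal directions become unstable together. Random reflections for linear systems were studied by Steinerberger (2021).

To our knowledge, no earlier result proves recovery from generic initialization in the wide model using sampling noise alone. Table 1 compares the settings.

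| Method | Width | Initialization | Source of low rank |
|---|---|---|---|
| Variance reduction (Zhang et al., 2017) | $r$ | near the solution | rank constraint |
| Gradient descent (Li, Ma and Zhang, 2018) | full | small | initialization scale |
| Label noise SGD (arXiv:2612.13581) | full | full row rank | injected noise |
| This paper | full | almost every point | sampling noise |

Table 1: Mechanisms for low-rank recovery in factored models.

## 3 The Proposed Algorithm

The algorithm applies to $\mathcal L=\frac1{2N}\sum_i\rho_i^2$ for any real analytic functions $\rho_i$ on a Euclidean space. Define the *sharpness* and the sampling probabilities by

$$\phi(Z)=\frac1{2N}\sum_{i=1}^N\|\nabla\rho_i(Z)\|^2,\qquad\pi_i(Z)=\frac{\|\nabla\rho_i(Z)\|^2}{2N\phi(Z)}.$$

At a zero of $\mathcal L$, $\phi$ is half the trace of $\nabla^2\mathcal L$. The probabilities are the usual importance sampling rule for least squares (Strohmer and Vershynin, 2009; Needell et al., 2016), evaluated at the current iterate. In matrix sensing,

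$$\nabla\rho_i=[A_iV;A_i^\top U],\qquad\phi=\tfrac12\big(\|D_1U\|^2+\|D_2V\|^2\big).$$

If the $A_i$ are orthogonal up to a common scale, as real Pauli matrices are, then $\pi_i\equiv1/N$ and the method is ordinary SGD.

**Algorithm 1** SGD with Warm-up

1. **Input:** initial point $Z_0$; final step size $\eta$; ramp $\gamma\in\{\frac12,\frac13,\dots\}$; stage lengths $m_0,\dots,m_{J-1}$, where $J\ge0$ is the least integer with $\eta(1+\gamma)^{-J}\le\gamma$. Put $m_J=\infty$.
2. **For** $j=0,\dots,J$, set $\eta_j=\eta(1+\gamma)^{j-J}$ and repeat $m_j$ times:
   - draw $i$ with probability $\pi_i(Z)$;
   - update $Z\leftarrow Z-\dfrac{\eta_j}{N\pi_i(Z)}\rho_i(Z)\nabla\rho_i(Z)$.
3. **Output:** the limit $\widehat Z$ of the iterates, if it exists.

The update direction is an unbiased estimate of $\nabla\mathcal L$. If $\phi(Z)=0$, the iterate stays fixed.

Near a zero $W$ of $\mathcal L$, a step of size $\eta$ acts to first order as $I-2\eta\phi(W)n_in_i^\top$, where $n_i=\nabla\rho_i(W)/\|\nabla\rho_i(W)\|$. So the edge of stability is $\eta\phi(W)=1$, and there every step is a reflection. The analysis averages over these random reflections.

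## 4 Main Theory

An *interpolant* is a zero of $\mathcal L$. It is *regular* if $\nabla\rho_1,\dots,\nabla\rho_N$ are linearly independent there. The regular interpolants form an analytic manifold $\mathcal M$ with normal spaces $\mathcal N_W=\operatorname{span}\{n_i\}$. Let $T_W$ be the orthogonal projection onto the tangent space.

**Definition 4.1.** Put $g(W)=T_W\nabla\phi(W)$. The *sharpness flow* is the flow $\dot W=-g(W)$ on $\mathcal M$.

**Definition 4.2.** Put $c_{ij}=\langle n_i,n_j\rangle$. A point of $\mathcal M$ is *resonant* if, for some nonempty proper subset $\mathcal I\subset[N]$, we have $c_{ij}\in\{0,\pm\frac12\}$ for all $i\in\mathcal I$ and $j\notin\mathcal I$.

**Definition 4.3.** The stage lengths are *admissible* if the following holds for each $j<J$ with probability at least $1-\gamma^2$. Stage $j$, if continued forever, either does not converge or stays within $\gamma^5$ of its limit from iteration $m_j$ on.

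This holds whenever each $m_j$ is large enough, given the instance, $Z_0$ and the earlier lengths. The schedule is deterministic and does not react to the run.

Our first theorem identifies the output for general models.

**Theorem 4.4.** Fix analytic $\rho_1,\dots,\rho_N$ and $\eta>0$. The following holds for almost every $Z_0$. Suppose that the gradient flow of $\mathcal L$ from $Z_0$ converges to a point $W(0)\in\mathcal M$. Suppose that the sharpness flow $W(\tau)$ first enters $\{\phi\le1/\eta\}$ at a finite time $\tau_\eta\ge0$, and that on $[0,\tau_\eta]$ it is nonresonant and has $g\neq0$.

Then, for admissible stage lengths, Algorithm 1 converges to an interpolant $\widehat Z$ with $\phi(\widehat Z)\le1/\eta$ with probability tending to one as $\gamma\to0$. Moreover, $\widehat Z\to W(\tau_\eta)$ in probability.

For matrix sensing we verify all of these hypotheses. Let

$$P_i=\begin{bmatrix}0&A_i\\A_i^\top&0\end{bmatrix},\qquad Q_{ij}=\tfrac12(P_iP_j+P_jP_i),\qquad Q=\frac1N\sum_iP_i^2=\operatorname{diag}(D_1^2,D_2^2).$$

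Then $\rho_i=\frac12\langle Z,P_iZ\rangle-y_i$ and $\phi=\frac12\langle Z,QZ\rangle$.

**Assumption 4.5.** The $A_i$ are linearly independent and $Q\succ0$. For each nonempty proper $\mathcal I\subset[N]$, there are $i,i'\in\mathcal I$ and $j,j'\notin\mathcal I$ such that $Q_{ij}$ and $Q_{i'j'}$ are linearly independent modulo $\operatorname{span}\{Q_{ii},Q_{jj},Q_{i'i'},Q_{j'j'}\}$.

**Assumption 4.6.** Every $y_i$ is nonzero. If $X$ is feasible but not optimal for (1.3), then no nonzero $G$ in the range of $\mathcal A^*$ satisfies both $G^\top X=0$ and $GX^\top=0$.

**Remark 4.7.** Both assumptions are generic. The equations $G^\top X=0$, $GX^\top=0$ describe the normal space at $X$ to the manifold of matrices of the same rank. Sard's theorem, applied to $\mathcal A$ on each such manifold, gives Assumption 4.6 for every $\mathcal A$ and almost every $y$. It therefore holds almost surely under observation noise that has a density.

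Assumption 4.5 holds for almost every design when $d_1\ge3$ and $\max(3,d_1,d_2)\le N\le d_1d_2$. Its first two conditions are then generic. For the third, every cut has two crossing pairs that share an index. The required independence is the nonvanishing of a polynomial in three sensing matrices, and it holds for $e_1e_1^\top,e_2e_1^\top,e_3e_1^\top$.

Assumption 4.5 also holds for matrix completion when the bipartite graph of observed entries is connected and has minimum degree at least three. There each $Q_{ii}$ is diagonal. Every cut splits the entries in some row or column, which gives two matrices $Q_{ij}$ with different off-diagonal supports.

**Theorem 4.8.** Let $k\ge d_1+d_2$, and let Assumptions 4.5 and 4.6 hold.

1. Fix $\eta<\eta^*$. For almost every $Z_0$, the hypotheses and conclusions of Theorem 4.4 hold. In particular, for admissible stage lengths, with probability tending to one as $\gamma\to0$, Algorithm 1 converges and $\widehat X=\widehat U\widehat V^\top$ satisfies
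$$\mathcal A(\widehat X)=y,\qquad\|D_1\widehat XD_2\|_*\le\frac{\eta^*}{\eta}\min_{\mathcal A(X)=y}\|D_1XD_2\|_*.$$
2. Fix $\eta>\eta^*$. For almost every $Z_0$, and all $\gamma$ and stage lengths, Algorithm 1 converges to an interpolant with probability zero.

Theorem 4.8 requires neither restricted isometry nor a low-rank solution. With random measurements it gives recovery at the optimal sample size.

**Theorem 4.9.** There are absolute constants $c,C>0$ such that the following holds. Let $d_1,d_2\ge3$ and $k\ge d_1+d_2$. Let $X^*$ have rank $r\ge1$, let $y=\mathcal A(X^*)$, and suppose that

$$Cr(d_1+d_2)\le N\le c\,d_1d_2.$$

Let the $A_i$ be independent standard Gaussian matrices. If $d_1=d_2=d$, they may instead be independent Haar orthogonal matrices multiplied by $\sqrt d$. With probability at least $1-4e^{-cN}$ over the $A_i$, both assumptions hold and the following statements are true.

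1. Fix $\epsilon>0$ and $\eta=\eta^*/(1+\epsilon)$. For almost every $Z_0$ and admissible stage lengths, with probability tending to one as $\gamma\to0$,
$$\|\widehat X-X^*\|\le5\epsilon\|X^*\|.$$
2. Suppose that $d_1=d_2$ and $\|X^*\|=1$. There is a nonempty open set of initial points from which gradient descent on $\mathcal L$, with any step sizes in $(0,\eta^*]$, satisfies $\|U_tV_t^\top-X^*\|\ge0.9$ for all $t$.

**Remark 4.10.** The two parts compare the same loss, initialization and step sizes. The only difference is the variance of the gradient estimate. Part 2 makes no claim about gradient descent at its own, larger, edge of stability.

## 5 Proofs of the Main Theory

A point near a compact set $\mathcal K\subset\mathcal M$ has a unique decomposition $Z=W+\xi$, where $W=\Pi(Z)$ is the nearest interpolant and $\xi\in\mathcal N_W$. For a step size $\eta$, write

$$a=\|\xi\|,\qquad s=\eta\phi(W)-1.$$

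Except in Section 5.3, constants may depend on the model and on $\mathcal K$.

### 5.1 Proof of Theorem 4.4

Three lemmas describe SGD above, below and at the edge of stability.

**Lemma 5.1** (Instability). Suppose that $\phi$ is not constant on $\mathcal M$. Fix a sequence of step sizes that is eventually equal to $\eta$. For almost every $Z_0$, almost surely, SGD does not converge to an interpolant at which $\eta\phi>1$ and all $\nabla\rho_i\ne0$.

**Lemma 5.2** (Local Convergence). Let $\mathcal K\subset\mathcal M$ be compact. There are $c,C>0$ with the following property. Let $0<\sigma\le\frac12$ and $0<\epsilon\le c\sigma$. Run SGD with constant step size from $W_0+\xi_0$, where $W_0\in\mathcal K$ and $s_0\le-\sigma$. With probability at least $1-Ca_0^2/\epsilon^2$, it converges to a point of $\mathcal M$ within $\epsilon$ of $W_0$.

**Lemma 5.3** (Self-stabilization). Let $\mathcal K\subset\mathcal M$ be a compact set of nonresonant points on which $g\neq0$, and let $\gamma$ be small enough. Run SGD with constant step size from $W_0+\xi_0$, where $W_0\in\mathcal K$, $a_0\le\gamma^2$ and $|s_0|\le2\gamma$. With probability at least $1-Ce^{-c/\sqrt\gamma}$, it converges to a point $W_\infty\in\mathcal M$ such that

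$$W_\infty=W_0-h\,g(W_0)+O(\gamma^{5/4})\ \text{ for some }h\in[0,C\gamma],\qquad|s_\infty|=|s_0|+O(\gamma^{9/8}).$$

*Proof of Theorem 4.4.* The hypothesis $g\ne0$ makes $\phi$ nonconstant on $\mathcal M$. There are countably many choices of $\gamma$, of stage lengths, and of a stage to continue forever. Discard the null sets that Lemma 5.1 gives for all of them.

Nonresonance is an open condition. Choose $\bar\tau>\tau_\eta$ and a compact neighborhood $\mathcal K\subset\mathcal M$ of $W([0,\bar\tau])$ to which Lemma 5.3 applies. Let $W^j$ be the limit of stage $j$ when it is continued forever with independent randomness. Put $s^j=\eta_j\phi(W^j)-1$. Whenever $W^j$ exists and lies in $\mathcal M$, Lemma 5.1 gives $s^j\le0$ almost surely.

*Stage 0.* The stochastic gradient is unbiased, and its second moment is at most $4\phi\mathcal L$, which is locally bounded. By Doob's and Gronwall's inequalities, SGD with step size $\eta_0\le\gamma$ tracks the gradient flow on each bounded time interval, in probability as $\gamma\to0$. For fixed small $\epsilon$, it therefore comes within $\epsilon^2$ of $W(0)$ with probability $1-o(1)$. Apply Lemma 5.2 with $\sigma=\frac12$ and then let $\epsilon\to0$. This shows that $W^0\in\mathcal M$ and $W^0=W(0)+o(1)$ with probability $1-o(1)$.

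*Later stages.* Suppose that $W^j$ lies within $o(1)$ of $W([0,\bar\tau])$. Outside an event of probability $\gamma^2$, admissibility ensures that stage $j+1$ starts with

$$a_0\le\gamma^5,\qquad W_0=W^j+O(\gamma^5),\qquad s_0=s^j+\gamma(1+s^j)+O(\gamma^5)\le2\gamma.$$

Call the stage *quiet* if $s_0<-\gamma$. Then Lemma 5.2, with $\sigma=\gamma$ and $\epsilon=\gamma^3$, gives $W^{j+1}=W^j+O(\gamma^3)$ with probability $1-O(\gamma^4)$. In this case put $h_j=0$.

Otherwise call the stage *active*. Then Lemma 5.3 gives

$$W^{j+1}=W^j-h_jg(W^j)+O(\gamma^{5/4}),\qquad0\le h_j\le C\gamma,\qquad s^{j+1}\ge-3\gamma.$$

A quiet stage preserves the inequality $s^j\ge-3\gamma$, so this inequality holds from the first active stage on.

*Accumulated error.* There are $O(\gamma^{-1}\log(1/\gamma))$ stages. The failure probabilities and the error terms therefore both sum to $o(1)$. Put $\tau_j=\sum_{l<j}h_l$. The points $W^j$ form a perturbed Euler scheme for the sharpness flow. By the discrete Gronwall inequality, $W^j=W(\tau_j)+o(1)$ uniformly as long as $\tau_j\le\bar\tau$.

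If $\tau_j>0$, an active stage has occurred, so $\phi(W^j)\ge(1-3\gamma)/\eta$. Since $\phi(W(\tau))$ is strictly decreasing, this forces $\tau_j\le\tau_\eta+o(1)$. The increments of $\tau_j$ are $O(\gamma)$, so the induction continues through $j=J$.

Finally, $\phi(W^J)\le1/\eta$ gives $\tau_J\ge\tau_\eta-o(1)$. Hence $\widehat Z=W^J=W(\tau_\eta)+o(1)$. ∎

### 5.2 Proof of Theorem 4.8

The variational formula for the nuclear norm gives

$$\|D_1UV^\top D_2\|_*\le\phi(Z),\quad\text{with equality if }U^\top D_1^2U=V^\top D_2^2V.\tag{5.1}$$

Every $X$ has a factorization attaining equality. So $\phi^*$ is the minimum of $\phi$ over all interpolants, as observed by Ding et al. (2024).

**Lemma 5.4** (Global Convergence of the Flows). Under the hypotheses of Theorem 4.8, let $Z_0$ have full row rank.

1. The gradient flow of $\mathcal L$ from $Z_0$ converges to a point $W(0)\in\mathcal M$ of full row rank.
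2. The sharpness flow from $W(0)$ exists for all $\tau\ge0$, has $g\ne0$, and satisfies $\phi(W(\tau))\to\phi^*$.
3. For almost every $Z_0$, no point $W(\tau)$ is resonant.

*Proof of Theorem 4.8.* If $\eta<\eta^*$, Lemma 5.4 supplies the hypotheses of Theorem 4.4, and (5.1) gives the bound.

If $\eta>\eta^*$, every interpolant has $\eta\phi>1$. Every interpolant also has $\nabla\rho_i=P_iZ\ne0$, because $\langle Z,P_iZ\rangle=2y_i\neq0$. Lemma 5.4 shows that $\phi$ is not constant on $\mathcal M$. Apply Lemma 5.1 to each of the countably many schedules. ∎

### 5.3 Proof of Theorem 4.9

We work on the event of Lemma B.3. By (B.2), the $A_i$ are linearly independent.

**Error bound.** For a unit vector $u$, we have $u^\top D_1^2u=\frac1N\sum_b\|\mathcal A(ue_b^\top)\|^2$. By (B.1), the eigenvalues of $D_1^2/d_2$ lie in $[\frac{15}{16},\frac{17}{16}]$, and the same holds for $D_2^2/d_1$.

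Put $\widetilde X=D_1XD_2/\sqrt{d_1d_2}$. The map $\mathcal B:\widetilde X\mapsto\mathcal A(X)/\sqrt N$ then has restricted isometry constant at most $\frac14$ on rank $2r$.

Let $X$ be feasible and $H=\widetilde X-\widetilde X^*$. Split $H=H_0+H_1+\cdots$ into blocks of $r$ consecutive singular values, in decreasing order. Then $\sum_{l\ge1}\|H_l\|\le\|H\|_*/\sqrt r$. Since $\mathcal BH=0$, polarization gives

$$\tfrac34\|H_0\|^2\le\|\mathcal BH_0\|^2=-\sum_{l\ge1}\langle\mathcal BH_0,\mathcal BH_l\rangle\le\tfrac14\|H_0\|\,\frac{\|H\|_*}{\sqrt r}.$$

Hence $\|H_0\|_*\le\|H\|_*/3$ and $\|H\|\le4\|H\|_*/(3\sqrt r)$. Mirsky's inequality gives

$$\|\widetilde X\|_*\ge\sum_l|\sigma_l(\widetilde X^*)-\sigma_l(H)|\ge\|\widetilde X^*\|_*+\|H\|_*-2\|H_0\|_*\ge\|\widetilde X^*\|_*+\tfrac13\|H\|_*.$$

So $X^*$ is the unique solution of (1.3). If $\|\widetilde X\|_*\le(1+\epsilon)\|\widetilde X^*\|_*$, then $\|H\|\le4\epsilon\|\widetilde X^*\|$, and therefore $\|X-X^*\|\le5\epsilon\|X^*\|$. Part 1 now follows from Theorem 4.8, once the two assumptions are checked.

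**The assumptions for Gaussian matrices.** Remark 4.7 gives Assumption 4.5, and $y_i\neq0$ almost surely. Let $X\ne X^*$ range over the matrices of a fixed rank, and consider

$$F(X,A_1,\dots,A_N)=(\langle A_i,X-X^*\rangle)_{i\le N}.$$

This map is a submersion in the variables $A_i$. By parametric transversality, almost surely $0$ is a regular value of $F$ as a function of $X$. This is Assumption 4.6.

**The assumptions for Haar matrices.** A nonzero analytic function on a component of the orthogonal group vanishes only on a null set. So $y_i\ne0$ almost surely.

For the same reason, the traceless symmetric part of a Haar matrix lies in any given line with probability zero. Indeed, its range on each component is nonzero and invariant under conjugation, so it is not contained in a line. For distinct $i,j,l$, the matrices $A_iA_j^\top/d$ and $A_iA_l^\top/d$ are independent Haar matrices. Every $Q_{ii}$ equals $dI$, so Assumption 4.5 follows.

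For Assumption 4.6, apply parametric transversality on the open set where $F$ is a submersion. It remains to exclude zeros of $F$ outside this set. At such a zero, put $E=X-X^*\ne0$. There is $\lambda\ne0$ such that $G=\mathcal A^*(\lambda)$ satisfies $G^\top X=0$, and $A_i^\top E$ is symmetric whenever $\lambda_i\ne0$. In particular, $\operatorname{rank}G+\operatorname{rank}X\le d$.

Almost surely a Haar matrix has simple eigenvalues, and hence finitely many invariant subspaces. So two independent Haar matrices almost surely share no nontrivial invariant subspace. There are two cases.

- If $\lambda$ has at most two nonzero entries, then $\operatorname{rank}G\ge d-1$. Thus $\operatorname{rank}E\le r+1$, and $\mathcal A(E)=0$ contradicts (B.1).
- Otherwise, symmetry of $A_i^\top E$ gives $d\,EE^\top=A_iE^\top EA_i^\top$ for three indices $i,j,l$. So $EE^\top$ commutes with $A_iA_j^\top$ and $A_iA_l^\top$, and is a positive multiple of $I$. Then $\operatorname{rank}X\ge d-r$ and $\operatorname{rank}G\le r$. By (B.1), $\|G\|^2=\langle\lambda,\mathcal A(G)\rangle\le\sqrt{2N}\|\lambda\|\|G\|$. This contradicts (B.2) when $c<\frac14$.

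**Gradient descent.** Let $c_1=10^{-5}$, and take $c\le c_1^2$ and $C\ge21$. Consider initial points for which all singular values of $U_0$ and $V_0$ lie in $(\frac12,2)$ and $\|U_0V_0^\top\|<c_1$. This set is open, and it is nonempty because $k\ge2d$. By Lemma B.3, the initial residual vector satisfies $\|\rho\|\le3c_1d$.

While $\|Z-Z_0\|\le\frac14$, (B.2) shows that the matrix $K=(\langle P_iZ,P_jZ\rangle)_{ij}$ has spectrum in $[d^2/16,21d^2]$. Since $\eta^*\le2/d$, the number $\mu=\eta_td^2/N$ is at most $1/21$. A gradient step $\Delta=[\Delta_U;\Delta_V]$ satisfies $\|\Delta\|\le5\mu\|\rho\|/d$, and the new residual is

$$\rho^+=(I-\eta_tK/N)\rho+\mathcal A(\Delta_U\Delta_V^\top).$$

By induction,

$$\|\rho^+\|\le(1-\mu/16)\|\rho\|+d\|\Delta\|^2\le(1-\mu/32)\|\rho\|.$$

Thus $\|\Delta\|\le160(\|\rho\|-\|\rho^+\|)/d$. The total path length is at most $480c_1<\frac14$, which closes the induction. It follows that $\|U_tV_t^\top\|\le c_1+5\cdot480c_1<0.1$ for all $t$. ∎

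## 6 Conclusions

With a slow warm-up, the step size of SGD acts as a constraint on sharpness. In wide matrix sensing this constraint can be tightened to the optimum of a nuclear norm program, from almost every initialization. Sampling noise therefore gives low-rank recovery at the optimal sample size. Two questions remain open: whether polynomially many iterations suffice, and whether uniform sampling works for Gaussian measurements, where the linearized steps are no longer exact reflections.

## A Proofs of Technical Lemmas

### A.1 One step and its average

**Lemma A.1.** Let $W$ range over a compact subset of $\mathcal M$, let $\eta$ be bounded, and let $a$ be small. Put $\omega=\eta\phi(W)$ and $z_i=\langle n_i,\xi\rangle$. A step with index $i$ takes $W+\xi$ to $W^++\xi^+$, where

$$\xi^+=\xi-2\omega z_in_i+O(\eta a^2),\tag{A.1}$$

$$W^+=W-\frac{2\omega z_i}{\|\nabla\rho_i(W)\|}T_W\nabla^2\rho_i(W)\xi+O(\eta a^3),\tag{A.2}$$

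$$\|\xi^+\|^2=a^2+4\omega(\omega-1)z_i^2+\eta\chi_{W,\eta,i}(\xi)+O(\eta a^4).\tag{A.3}$$

Here $\chi_{W,\eta,i}$ is a homogeneous cubic polynomial that depends smoothly on $(W,\eta)$.

*Proof.* The step is $-\theta\nabla\rho_i(Z)$, where

$$\theta=\frac{2\eta\phi(Z)\rho_i(Z)}{\|\nabla\rho_i(Z)\|^2}=\frac{2\omega z_i}{\|\nabla\rho_i(W)\|}+O(\eta a^2).$$

Let $\zeta=\xi-\theta\nabla\rho_i(W)$, which lies in $\mathcal N_W$. Then

$$Z^+=W+\zeta-\theta\nabla^2\rho_i(W)\xi+O(\eta a^3).$$

We have $\Pi(W+\zeta)=W$, and the derivative of $\Pi$ at $W+\zeta$ is $T_W+O(a)$. This gives (A.2), and then (A.1).

The function $\|\xi^+\|^2-a^2$ is smooth in $(W,\xi,\eta)$ and vanishes at $\eta=0$. Expand it in $\xi$, reading off the terms of degree at most two from (A.1). This gives (A.3). ∎

Let $R_i=I-2n_in_i^\top$. The next lemma solves a Poisson equation for the random reflections, a standard averaging device (Benveniste et al., 1990).

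**Lemma A.2.** Let $p\in\{2,3\}$. Let $f_{W,i}$ be homogeneous polynomials of degree $p$ on $\mathcal N_W$, depending smoothly on nonresonant $W$. Let $\bar f_W$ be the mean of $\sum_i\pi_i(W)f_{W,i}$ on the unit sphere of $\mathcal N_W$, so that $\bar f_W=0$ if $p=3$. Then there are homogeneous polynomials $q_W$ of degree $p$, smooth in $W$, such that

$$\sum_i\pi_i(W)\big[f_{W,i}(\xi)+q_W(R_i\xi)-q_W(\xi)\big]=\bar f_W\|\xi\|^p.$$

*Proof.* The operator $\mathcal Pq=\sum_i\pi_i\,q\circ R_i$ is a convex combination, with positive weights, of isometries of $L^2$ of the sphere. It preserves means, and $\mathcal Pq=q$ only if $q$ is invariant under every $R_i$. We show that an invariant homogeneous polynomial of degree $p$ and mean zero must vanish. Then $I-\mathcal P$ is invertible on the mean-zero polynomials of degree $p$, with an inverse that is smooth in $W$, and the lemma follows.

For $p=2$, a symmetric operator that commutes with $R_i$ has $n_i$ as an eigenvector. The eigenvalues of $n_i$ and $n_j$ agree when $c_{ij}\ne0$. By nonresonance, the graph of such pairs is connected. So the operator is scalar, and mean zero forces it to vanish.

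For $p=3$, let $q$ be an invariant symmetric trilinear form. Invariance under $R_i$ gives $q(n_i,n_i,n_i)=0$, and $q(n_i,v,w)=0$ for $v,w\perp n_i$. With $u_{ij}=q(n_i,n_i,n_j)$, it follows that

$$q(n_i,n_j,n_l)=c_{ij}u_{il}+c_{il}u_{ij}.\tag{A.4}$$

Taking $l=j$ gives $u_{ji}=2c_{ij}u_{ij}$ for all $i,j$. Hence $u_{ij}=0$ unless $|c_{ij}|=\frac12$.

Suppose that $q\ne0$. Then $u=u_{ij}\neq0$ for some $i\ne j$. Nonresonance with $\mathcal I=\{i\}$ gives $l\ne i$ with $c_{il}\notin\{0,\pm\frac12\}$, so $u_{il}=u_{li}=0$.

Apply (A.4) with $i$ in the first position, and then with $l$ in the first position:

$$q(n_i,n_j,n_l)=c_{il}u=c_{il}u_{lj}.$$

Thus $u_{lj}=u$ and $|c_{jl}|=\frac12$. With $j$ in the first position, (A.4) gives $q(n_i,n_j,n_l)=4c_{ij}c_{jl}u=\pm u$. So $|c_{il}|=1$, which contradicts the linear independence of $n_i$ and $n_l$. ∎

### A.2 Proof of Lemma 5.1

The update with index $i$ is $F_i(Z)=Z-2\eta\phi\rho_i\nabla\rho_i/\|\nabla\rho_i\|^2$. At an interpolant with $\nabla\rho_i\ne0$, its Jacobian determinant is $1-2\eta\phi$. So each interpolant described in the lemma is the center of an open ball $B$ on which every $F_i$ is injective and

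$$\vartheta:=\sum_i\sup_B\frac{\pi_i}{|\det DF_i|}<1.$$

Let $v_t(Z)$ be the probability that SGD with step size $\eta$, started at $Z$, lies in $B$ at times $0,\dots,t$. Then $v_{t+1}=1_B\sum_i\pi_i\,v_t\circ F_i$. A change of variables gives $\int v_{t+1}\le\vartheta\int v_t$. Therefore the points from which SGD stays in $B$ forever with positive probability form a null set. Countably many such balls cover the interpolants in question. Let $\mathcal E$ be the union of their null sets.

For any step size, $\det DF_i$ is a quotient of analytic functions. It is not identically zero, since $\phi$ is not constant on $\mathcal M$. So $F_i$ is a local diffeomorphism off a null set, and preimages of null sets are null. Hence, for almost every $Z_0$, no finite sequence of updates in the given schedule reaches $\mathcal E$. The Markov property completes the proof. ∎

### A.3 Proof of Lemma 5.2

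Stop the run when $a_t$ or the path length of $W_t$ first exceeds $\epsilon$. Before then, $\omega\le1-\sigma/2$ if $c$ is small. The $n_i$ form a basis of $\mathcal N_W$ and the $\pi_i$ are bounded below, so $\sum_i\pi_iz_i^2\ge c'a^2$. By (A.3),

$$\mathbb E[a_{t+1}^2\mid Z_t]\le(1-2c''\eta\sigma+C\eta a_t)a_t^2\le(1-c''\eta\sigma)a_t^2.$$

The stopped process $a_t^2$ is therefore a supermartingale, and $\mathbb E\sum_t\eta a_t^2\le Ca_0^2/\sigma$, where the sum runs over times before stopping. By (A.2), the path length of $W_t$ is at most $C\sum_t\eta a_t^2$.

The maximal inequality and Markov's inequality bound the probability of stopping by $a_0^2/\epsilon^2+Ca_0^2/(\sigma\epsilon)\le Ca_0^2/\epsilon^2$. If the run does not stop, then almost surely $a_t\to0$ and $W_t$ converges. ∎

### A.4 Proof of Lemma 5.3

Define

$$\beta=\frac{\|g(W_0)\|^2}{\phi(W_0)^2},\qquad u_t=\frac1N\sum_{l<t}a_l^2,\qquad B=1+\frac{10}{\min_{\mathcal K}\beta}.$$

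Let $t_*$ be the first time at which $|s_t|>3\gamma$, $a_t>B\gamma$ or $u_t>B\gamma$. For $t\le t_*$, Lemma A.1 shows that $a_t$, $u_t$, $|s_t|$ and $\|W_t-W_0\|$ are all $O(\gamma)$. In particular, $W_t$ stays in a fixed compact set of nonresonant points.

**Step 1: averaging.** Take a family $f$ as in Lemma A.2, and put $e_t=f_{W_t,i_t}(\xi_t)-\bar f_{W_t}a_t^p$. We claim that, with probability at least $1-Ce^{-c/\sqrt\gamma}$, for all finite $t\le t_*$,

$$\sum_{l<t}e_l=O(\gamma^{p-3/4}),\qquad\text{and, if }p=2,\quad\sum_{l<t}s_le_l=O(\gamma^{9/4}).\tag{A.5}$$

Extend $q_W$ to the ambient space by projecting onto $\mathcal N_W$, and let $q_t=q_{W_t}(\xi_t)$. Lemma A.1 gives $\xi_{t+1}=R_{i_t}\xi_t+O(\gamma a_t)$ and $W_{t+1}=W_t+O(a_t^2)$. Also $\pi_i(Z_t)=\pi_i(W_t)+O(a_t)$. Lemma A.2 therefore yields

$$e_t=M_t-(q_{t+1}-q_t)+O(\gamma a_t^p),$$

where $M_t$ is a martingale difference with $|M_t|\le Ca_t^p$.

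Since $\sum_{t<t_*}a_t^2=O(\gamma)$, the last two terms sum to $O(\gamma^p)$. The squared bounds on $M_t$ sum to $O(\gamma^{2p-1})$. Lemma B.1 with $x=\gamma^{p-3/4}$ proves the first claim.

For the second claim, $|s_{t+1}-s_t|=O(a_t^2)$, so summation by parts gives $\sum_ls_l(q_{l+1}-q_l)=O(\gamma^3)$. The weighted remainders also sum to $O(\gamma^3)$. The squared bounds on $s_tM_t$ sum to $O(\gamma^5)$, and Lemma B.1 applies with $x=\gamma^{9/4}$.

**Step 2: motion along $\mathcal M$.** By (A.2), $W_{t+1}-W_t=f_{W_t,i_t}(\xi_t)+O(\gamma a_t^2)$, where

$$f_{W,i}(\xi)=-\frac{2z_i}{\|\nabla\rho_i\|}T_W\nabla^2\rho_i\,\xi.$$

The mean of $z_i\xi$ on the unit sphere is $n_i/N$, and $\nabla\phi=\frac1N\sum_i\nabla^2\rho_i\nabla\rho_i$. Hence

$$\bar f_W=-\sum_i\frac{2\pi_i}{N\|\nabla\rho_i\|^2}T_W\nabla^2\rho_i\nabla\rho_i=-\frac{g(W)}{N\phi(W)}.$$

Apply (A.5) to each coordinate, and then expand $\phi$ at $W_0$, using $\eta=1/\phi(W_0)+O(\gamma)$. We obtain

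$$W_t=W_0-\frac{u_t}{\phi(W_0)}g(W_0)+O(\gamma^{5/4}),\qquad s_t=s_0-\beta u_t+O(\gamma^{5/4}).\tag{A.6}$$

**Step 3: distance from $\mathcal M$.** By (A.3),

$$a_{t+1}^2-a_t^2=4s_tz_{i_t}^2+\widetilde\chi_{W_t,i_t}(\xi_t)+O(\gamma^2a_t^2),$$

where $\widetilde\chi$ is $\eta\chi$ evaluated at $\eta=1/\phi(W)$. The spherical mean of $z_i^2$ is $1/N$, and that of $\widetilde\chi$ is zero. Using (A.5), (A.6) and $\sum_l(u_{l+1}-u_l)^2=O(\gamma^3)$, we get

$$a_t^2=4\sum_{l<t}s_l(u_{l+1}-u_l)+O(\gamma^{9/4})=4s_0u_t-2\beta u_t^2+O(\gamma^{9/4}).$$

Together with (A.6), this gives the approximate conservation law

$$s_t^2+\tfrac\beta2a_t^2=s_0^2+O(\gamma^{9/4}).\tag{A.7}$$

**Step 4: conclusion.** For small $\gamma$, the right side of (A.7) is at most $5\gamma^2$. So $|s_t|<3\gamma$ and $a_t^2\le10\gamma^2/\beta$, and (A.6) gives $u_t\le6\gamma/\beta$. These bounds hold at $t=t_*$ if $t_*$ is finite, which contradicts its definition. Hence $t_*=\infty$.

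It follows that $\sum_ta_t^2<\infty$. Thus $\xi_t\to0$, and $W_t$ converges by (A.2). Let $t\to\infty$ in (A.6) and (A.7). ∎

### A.5 Proof of Lemma 5.4

Since the $P_i$ are linearly independent, every interpolant of full row rank is regular. Let $\mathcal M_0$ be the set of these interpolants.

**Part 1.** The gradient flow is $\dot Z=-\frac1N\sum_i\rho_iP_iZ$. Its coefficients are bounded because $\mathcal L$ decreases, so it exists for all time.

The matrix $\Lambda=\operatorname{diag}(I,-I)$ anticommutes with each $P_i$. This gives the familiar conservation of $Z^\top\Lambda Z=U^\top U-V^\top V$. Since $Z_0$ has full row rank, the conserved matrix has $d_1$ positive eigenvalues. So $\sigma_{d_1}(U)$ stays bounded below, and

$$N\|\dot Z\|\ge\|\mathcal A^*(\rho)^\top U\|\ge c\|\rho\|.$$

As $\dot{\mathcal L}=-\|\dot Z\|^2$, the residual decays exponentially. The coefficients of the linear equation for $Z$ are then integrable, and its propagator converges to an invertible matrix. Hence $Z$ converges to a point $\Phi(Z_0)=W(0)\in\mathcal M_0$.

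**Part 2.** On $\mathcal M$ we have $g(W)=S(W)W$, where $S=Q-\sum_i\lambda_iP_i$ and the multipliers $\lambda_i(W)$ are analytic. The sharpness flow is bounded, because $\phi$ decreases and $Q\succ0$.

Since $\operatorname{tr}P_i=0$, the determinant $\det(WW^\top)$ is proportional to $e^{-2\tau\operatorname{tr}Q}$. On bounded time intervals the flow therefore stays in a compact subset of $\mathcal M_0$, and so it exists for all time. Full row rank and $\operatorname{tr}S>0$ give $g\ne0$.

Suppose that $\phi(W(\tau))\to\phi_\infty>\phi^*$. Since $\int\|g\|^2d\tau<\infty$, there are times $\tau_n\to\infty$ along which $g\to0$ and $W(\tau_n)$ converges to an interpolant $\overline W$.

Put $\Delta=U^\top D_1^2U-V^\top D_2^2V$. The direction $[U\Delta;-V\Delta]$ preserves $UV^\top$ to first order, so it is tangent to $\mathcal M$. Its inner product with $\nabla\phi$ is $\|\Delta\|^2$. Hence $\|\Delta\|\le\|W\|\|g\|$, and $\Delta=0$ at $\overline W$.

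By (5.1), the matrix $\overline U\,\overline V^\top$ has objective value $\phi_\infty$ in (1.3), so it is not optimal. A relation $\sum_i\lambda_iP_i\overline W=0$ would give $G\overline V=0$ and $G^\top\overline U=0$ for $G=\mathcal A^*(\lambda)$. So Assumption 4.6 shows that $\overline W$ is regular. By Lemma B.2, $W(\tau)\to\overline W$ and $S(W(\tau))\to\overline S$, with $\overline S\,\overline W=0$.

Every interpolant $Z$ satisfies $\langle Z,\overline SZ\rangle=2\phi(Z)-2\phi_\infty$. Taking $\phi(Z)=\phi^*$ shows that $\overline S$ has a negative eigenvalue. We rule this out by an escape argument in the spirit of Chizat and Bach (2018).

Let $E$ project onto the negative eigenspaces of $\overline S$, and let $-\mu$ be its largest negative eigenvalue. Put $\psi(x)=\|Ex\|^2-\|(I-E)x\|^2$. Choose $\tau_0$ such that $\|S(W(\tau))-\overline S\|\le\mu/4$ for $\tau\ge\tau_0$. Along $\dot x=-S(W(\tau))x$, whenever $\psi\ge0$,

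$$\dot\psi\ge2\mu\|Ex\|^2-\tfrac\mu2\|x\|^2\ge\mu\psi.$$

Since $W(\tau_0)$ has full row rank, some vector $v$ satisfies $\psi(W(\tau_0)v)>0$. Then $W(\tau)v$ is unbounded, which is a contradiction.

**Part 3.** Fix $\mathcal I$ and take the two pairs given by Assumption 4.5. In terms of $Y=ZZ^\top$,

$$c_{ij}=\frac{\langle Q_{ij},Y\rangle}{\sqrt{\langle Q_{ii},Y\rangle\langle Q_{jj},Y\rangle}}.$$

All the $Q_{ij}$ are block diagonal, while the $P_l$ are block off-diagonal. Off-diagonal changes of $Y$ move the residuals arbitrarily. By Assumption 4.5, block diagonal changes can move the numerators of $c_{ij}$ and $c_{i'j'}$ arbitrarily while fixing their denominators and the residuals.

The map $Z\mapsto Y$ is a submersion at matrices of full row rank. So $(c_{ij},c_{i'j'})$ is a submersion on $\mathcal M_0$, and the resonant points of $\mathcal M_0$ lie in finitely many submanifolds of codimension two. The flow lines through these submanifolds sweep out a null subset of $\mathcal M_0$.

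By Lemma B.2, $\Phi$ is $C^1$ near $\mathcal M_0$. It is the identity on $\mathcal M_0$, and hence a submersion nearby. It is invariant under the gradient flow, so it is a submersion at every point of full row rank. The preimage under $\Phi$ of a null subset of $\mathcal M_0$ is therefore null. ∎

## B Auxiliary Lemmas

**Lemma B.1** (Maximal Azuma–Hoeffding inequality). Let $M_t$ be martingale differences with $|M_t|\le b_t$, where the $b_t$ are predictable and $\sum_tb_t^2\le v$ almost surely. Then

$$\mathbb P\Big(\sup_t\Big|\sum_{l<t}M_l\Big|\ge x\Big)\le2e^{-x^2/(2v)}.$$

**Lemma B.2** (Łojasiewicz, 1984; Falconer, 1983).

1. If a gradient trajectory of an analytic function on an analytic Riemannian manifold has an accumulation point in the manifold, then it converges to that point, which is critical.
2. Suppose a smooth function has a submanifold of minimizers along which its Hessian is positive definite in the normal directions. Then the limit map of its gradient flow is defined and $C^1$ near that submanifold.

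**Lemma B.3** (Candès and Plan, 2011; Vershynin, 2012). In the setting of Theorem 4.9, with probability at least $1-4e^{-cN}$,

$$\tfrac{15}{16}\|X\|^2\le\tfrac1N\|\mathcal A(X)\|^2\le\tfrac{17}{16}\|X\|^2\quad\text{whenever }\operatorname{rank}X\le2r,\tag{B.1}$$

$$\tfrac12d_1d_2\|\lambda\|^2\le\|\mathcal A^*(\lambda)\|^2\le2d_1d_2\|\lambda\|^2\quad\text{for all }\lambda\in\mathbb R^N.\tag{B.2}$$

The first is the restricted isometry bound for independent isotropic sub-Gaussian measurements. The second is the singular value bound for independent columns that are Gaussian, or isotropic sub-Gaussian of fixed norm. Scaled Haar matrices have fixed norm and are isotropic. They are sub-Gaussian with an absolute constant, by concentration on each component of the orthogonal group (Meckes, 2019).
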